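\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\tp}{\operatorname{tp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Exponential Hierarchies in Symmetric Neural Networks}
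\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every additional layer of pairwise interaction gives symmetric neural networks an exponential gain in approximation power. To each connected graph $H$ we attach a bounded function of a set of $N$ elements in dimension $D$. If $H$ is a tree of radius at most $T$, a small network with $T$ relational or self-attention layers approximates it uniformly. Otherwise, an analytic network with $T$ such layers needs width exponential in $\min(N,D)$ to approximate it even in $L_2$, whatever its weights, its feedforward blocks and its number of DeepSets layers. For Lipschitz activations such as ReLU, we prove a lifting theorem that turns Weisfeiler--Leman lower bounds on graphs into approximation lower bounds on sets. For every interaction order and depth, it determines exactly which graph patterns can be approximated with Lipschitz constants polynomial in $D$ and independent of $N$.
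\end{abstract}

\section{Introduction}

A network that reads a set should ignore the order in which the elements are listed. The cheapest way to ensure this is the DeepSets model~\cite{zaheer}, which embeds each element separately and sums the results. Relational Networks~\cite{santoro} and Set Transformers~\cite{lee} pay a quadratic cost to let every pair of elements interact. In practice such layers are stacked, and higher-order models~\cite{maron} go on to triples and beyond.

All of these architectures are universal, so a reason to prefer one must be quantitative. Zweig and Bruna~\cite{zb} gave such a reason for the first step: with analytic activations, DeepSets needs exponential width to match one pairwise layer. Their proof bounds the rank of a matrix, and one pairwise layer can already give that matrix full rank. This leaves open the power of the interacting models themselves. Does a second layer help, or a tenth? What remains out of reach at every depth? Does any of this survive with ReLU activations?

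On graphs, such questions have sharp answers. The Weisfeiler--Leman hierarchy says which patterns a network of given order and depth can count, and for $T$ rounds of message passing the connected ones are the trees of radius at most $T$. The lower bounds rest on distinct inputs that no network in the class can tell apart. On sets there are no such inputs. We show that the same hierarchy nevertheless governs sets: the patterns that are impossible on graphs become exponentially expensive.

\paragraph{Summary of Contributions}
\begin{itemize}
\item We determine which graph patterns are efficiently approximable by analytic networks with $T$ pairwise layers. This gives an \emph{exponential separation between every two consecutive depths}, at constant relative $L_2$ error and with no bound on the weights. Any number of equivariant DeepSets layers may be added, which confirms a prediction of~\cite{zb}.
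\item We prove a \emph{lifting theorem} from graphs to sets for Lipschitz networks. It gives the corresponding classification at every order and depth, without analyticity. The lower bounds are exponential in $D$ on large sets.
\end{itemize}

\section{Setup and Main Results}

\subsection{Symmetric Architectures}

A set is a matrix $X$ with columns $x_1,\dots,x_N$. For analytic networks, $X$ ranges over the closed unit polydisc in $\C^{D\times N}$. Each element carries a state $h_n$, which starts as $x_n$ and grows by concatenation.

\begin{definition}\label{def:sym}
A \emph{pairwise layer} and a \emph{global layer} append to each $h_n$, respectively, the vectors
\[
\sum_{n'=1}^N\psi(h_n,h_{n'})\qquad\text{and}\qquad\sum_{n'=1}^N\psi(h_{n'}),
\]
where each layer has its own map $\psi$. Each appended coordinate is a \emph{channel}. The output is $\rho(\phi_1,\phi_2,\dots)$, where the $\phi_l$ are the global channels.

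The class $\Sym_{L,T}$ consists of the networks with at most $L$ channels in total, at most $T$ pairwise layers, and any number of global layers in any positions. The maps $\psi$ and $\rho$ are arbitrary holomorphic maps, defined on open sets containing all the arguments they receive from inputs in the polydisc.
\end{definition}

DeepSets of symmetric width $L$ lies in $\Sym_{L,0}$, and a Relational Network of symmetric width $L$ lies in $\Sym_{2L,1}$. Elementwise feedforward blocks and residual connections are absorbed into the maps $\psi$. A softmax head with $w$-dimensional values uses $w+1$ pairwise channels, for its numerator and denominator, provided the denominator has no zero on the polydisc. Linear attention and attention through inducing points use only global layers.

Our second class has real inputs and allows interactions of any order. For a tuple $\bn=(n_i)_{i\in I}$, write $\bn[i\leftarrow n']$ for the tuple obtained by adding or overwriting entry $i$.

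\begin{definition}\label{def:lip}
A network of \emph{order} $k$ and \emph{depth} $Q$ keeps a state for each $I\subseteq[k]$ and $\bn\in[N]^I$. It starts from $h^0_I(\bn)=(x_{n_i})_{i\in I}$. For $1\le s\le Q$, the state $h^s_I(\bn)$ is $h^{s-1}_I(\bn)$ followed by the vectors
\begin{equation}\label{eq:layer}
\frac1N\sum_{n'=1}^N\psi_{s,I,i}\big(h^{s-1}_{I\cup\{i\}}(\bn[i\leftarrow n'])\big),\qquad i\in[k].
\end{equation}
The output is $\rho(h^Q_\varnothing)$. For $\Lambda\ge1$, the class $\Lip_{k,Q}(\Lambda)$ requires $\rho$ and every $\psi$ to be $\Lambda$-Lipschitz, and every $\psi$ to be bounded by $\Lambda$, in Euclidean norm. The dimensions of the states are unrestricted.
\end{definition}

Order $1$ is stacked DeepSets. Order $2$ and depth $T+1$ contains $T$ pairwise layers followed by pooling. If all maps are constant-depth ReLU networks with width and weights at most $w$, then for fixed $k,Q$ we may take $\Lambda=\poly(w,D)$, after projecting each output onto a ball that contains its reachable values.

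\subsection{Main Result for Analytic Networks}

Fix a connected graph $H$ with $p\ge2$ vertices. Throughout, graphs are finite and simple, and constants may depend on $H$. Assume that
\[
t=\left\lfloor\min\left(\frac{N}{2p},\frac{D}{2|E(H)|}\right)\right\rfloor\ge1 .
\]
For $x,y\in\C^t$, define the kernel
\begin{equation}\label{eq:kernel}
K(x,y)=2^{-t}\sum_{\alpha\in\mathbb N^t,\ |\alpha|=t}\varepsilon_\alpha x^\alpha y^\alpha,\qquad \varepsilon_\alpha=(-1)^{\#\{i\,:\,\alpha_i>0\}} .
\end{equation}
Reserve disjoint blocks $x[v,w]$ of $t$ coordinates of $x\in\C^D$, one for each ordered pair of adjacent vertices of $H$. The target is
\[
g_H(X)=\frac1{N^p}\sum_{\bn\in[N]^{V(H)}}\ \prod_{vw\in E(H)}K\big(x_{n_v}[v,w],\,x_{n_w}[w,v]\big).
\]
It is a symmetric polynomial of degree $O(t)$, and $|g_H|\le1$ on the polydisc by Lemma~\ref{lem:kernel}.

\begin{theorem}[Analytic classification]\label{thm:main}
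Let $T\ge0$.
\begin{itemize}
\item If $H$ is a tree of radius at most $T$, then $g_H\in\Sym_{p,T}$. The maps can be networks with activation $z\mapsto z^2$, size $\poly(t)$, depth $O(\log 2t)$ and weights $O(1)$. Moreover, $g_H$ is a uniform limit on the polydisc of softmax Transformers with $T$ self-attention layers and size $\poly(t)$.
\item Otherwise there is a distribution $\mu$ on the polydisc with $\|g_H\|_{L_2(\mu)}\ge c_H\,t^{-|E(H)|/4}$, where $c_H>0$, such that every $f\in\Sym_{L,T}$ satisfies
\begin{equation}\label{eq:main}
\|f-g_H\|_{L_2(\mu)}\ \ge\ \Big(1-C_H\sqrt{L\,2^{-t}}\Big)\,\|g_H\|_{L_2(\mu)} .
\end{equation}
\end{itemize}
\end{theorem}

A path with $2T+2$ vertices has radius $T+1$. Normalizing its target gives the hierarchy.

\begin{corollary}[Exponential depth separation]
For every $T$ there is $c>0$ such that the following holds whenever $\min(N,D)$ is large enough. There are a distribution $\mu$ and a function $g\in\Sym_{2T+2,\,T+1}$, with $\|g\|_{L_2(\mu)}=1$ and $\|g\|_\infty\le\poly(\min(N,D))$, for which
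\[
\inf_{f\in\Sym_{L,T}}\|f-g\|_{L_2(\mu)}\ge0.99\qquad\text{for all }L\le2^{c\min(N,D)} .
\]
\end{corollary}

\begin{remark}
If $H$ contains a cycle, then \eqref{eq:main} holds with one distribution and one constant for all $T$. So no amount of depth lets an analytic pairwise network of subexponential width approximate the triangle.
\end{remark}

\subsection{Main Result for Lipschitz Networks}

Now take Boolean inputs. Let $d=\lfloor D/2\rfloor$ and read the first $2d$ bits of an element as a pair $x=(u,v)\in\F^d\times\F^d$. The kernel $W(x,x')=\langle u,v'\rangle\langle u',v\rangle\in\{0,1\}$ turns a set into a graph, in which any graph $H$ with $p$ vertices has density
\[
\tilde g_H(X)=\frac1{N^p}\sum_{\bn\in[N]^{V(H)}}\ \prod_{ab\in E(H)}W(x_{n_a},x_{n_b}).
\]
Write $G\equiv_{k,Q}G'$ if two graphs satisfy the same sentences of counting logic with $k$ variables and quantifier rank $Q$. This is the logical form of the Weisfeiler--Leman test with bounded dimension and a bounded number of rounds.

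\begin{theorem}[Lifting]\label{thm:lift}
Let $m$ divide $N$, and let $D\ge2m$. To each graph $G$ on $m$ vertices we can assign a distribution $\mu_G$ on $\{0,1\}^{D\times N}$ with two properties.
\begin{itemize}
\item For every $H$, almost surely $\tilde g_H(X)=\hom(H,G)/m^p$.
\item For all $k,Q\ge1$ and $f\in\Lip_{k,Q}(\Lambda)$, there is a number $\bar f(G)$, depending on $G$ only through its $\equiv_{k,Q}$ class, such that
\[
\|f-\bar f(G)\|_{L_2(\mu_G)}\le(C_k\Lambda)^{Q+1}\big(N^{-1/2}+2^{m/4-D/8}\big).
\]
\end{itemize}
\end{theorem}

Let $\cT^k_Q$ be the class of graphs $H$ with a \emph{$k$-pebble forest cover of depth $Q$}. This is a rooted forest on $V(H)$ with at most $Q$ vertices on each branch, together with a map $\pi:V(H)\to[k]$. Every edge of $H$ must join an ancestor $a$ to a descendant $b$, and the pebble $\pi(a)$ must not recur on the forest path from $a$ to $b$.

\begin{theorem}[Lipschitz classification]\label{thm:lip}
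Fix $k,Q\ge1$ and a graph $H$.
\begin{itemize}
\item If $H\in\cT^k_Q$, one network in $\Lip_{k,Q}(\poly(D))$ computes $\tilde g_H$ for all $N$. Constant-depth ReLU maps with size and weights $\poly(D,1/\epsilon)$ achieve uniform error $\epsilon$.
\item Otherwise there are constants $m,c,C>0$ such that, whenever $m$ divides $N$ and $D\ge2m$, some distribution $\mu$ satisfies
\[
\|f-\tilde g_H\|_{L_2(\mu)}\ge c-(C\Lambda)^{Q+1}\big(N^{-1/2}+2^{-D/8}\big)\qquad\text{for all }f\in\Lip_{k,Q}(\Lambda).
\]
\end{itemize}
\end{theorem}

In the second case, error $c/2$ with constant-depth ReLU maps requires width or weights of size $\min(N,2^D)^{\Omega(1)}$.

\begin{remark}
The hierarchy is strict in both parameters. The clique $K_{k+1}$ needs $k+1$ pebbles at any depth. For $k\ge2$, extend the longest path in $\cT^k_Q$ by one vertex. Making the new vertex a child of its neighbor, with a different pebble, shows that the new path lies in $\cT^k_{Q+1}\setminus\cT^k_Q$.
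\end{remark}

\section{Related Work}

\subsection{Depth Separation}

For feedforward networks, Eldan and Shamir~\cite{es} separated depths two and three. Separating larger constant depths with regular targets meets barriers from circuit complexity~\cite{vs}; see~\cite{safran} for recent progress and a discussion of these barriers.

For attention, Sanford, Hsu and Telgarsky~\cite{sht} proved that one layer cannot efficiently detect a three-way relation, and conjectured the same for many layers. Yu et al.~\cite{yu} separated one layer from two in approximation rate. Chen, Peng and Wu~\cite{cpw} proved a depth hierarchy for causally masked Transformers of finite precision, with width bounds polynomial in the input length, and Ye et al.~\cite{ye} extended their method to hybrids with linear attention. These results do not give approximation lower bounds against stacked unmasked layers.

\subsection{Symmetric Network Expressivity}

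The closest work is that of Zweig and Bruna~\cite{zb}, who separate analytic DeepSets from one pairwise layer by a width of $N^{-2}\exp(\Omega(\min(D,\sqrt N)))$. We take from them the analytic model, the plan of a projection followed by a rank bound, and the use of Blaschke products to keep the target bounded.

They also conjectured that analyticity is unnecessary. For symmetric width alone this fails, because polynomial width is universal with continuous maps~\cite{dg,wang}. Lower bounds on that width appear in~\cite{wagstaff,syed}. On Boolean inputs, Bhattacharyya~\cite{bhat} shows that stacked DeepSets simulate any network for a symmetric function with overhead nearly linear in $ND$. He also separates the first two orders in a noisy circuit model, and leaves lower bounds for the second order open. Theorem~\ref{thm:lip}, for $k=1$ and a single edge, gives a form of the conjecture that is true.

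\subsection{Homomorphisms, Tensors and Lifting}

Dvo\v r\'ak~\cite{dvorak} and Dell, Grohe and Rattan~\cite{dgr} described the Weisfeiler--Leman test by homomorphism counts. We use the bounded-depth theory of~\cite{djr,afss}, and Definition~\ref{def:lip} follows the tensor language of Geerts and Reutter~\cite{gr}. Homomorphism polynomials also give depth hierarchies for symmetric algebraic circuits with matrix inputs~\cite{ddps}.

Our Rank Lemma concerns partition rank~\cite{naslund}. For exact decompositions of matrix multiplication, lower bounds follow from geometric rank~\cite{kmz,cgz}; we need a bound that tolerates constant error. Encoding by inner products is a standard device in communication lifting~\cite{lifting}. Our concentration argument is in the spirit of statistical query bounds, where Feldman and Ghazi~\cite{fg} used linear algebra over finite fields to separate queries of consecutive arities.

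\section{Warmup: A Single Edge}

Let $H$ be an edge, let $N=D=2t$, and let $f=\rho(\phi_1,\dots,\phi_L)$ be an analytic DeepSets network. We rerun the argument of~\cite{zb}, with roots of unity in place of the Hall inner product.

\subsection{Projection}

Draw $q,q'$ uniformly from the torus in $\C^t$. Form the set of all points $(\omega q,0)$ and $(0,\omega q')$ with $\omega^t=1$. Summing over $\omega$ cancels every monomial whose degree is not a multiple of $t$. Hence
\[
\phi_l=c_l+a_l(q)+b_l(q')+\big(\text{terms of degree at least $2t$ in $q$ or in $q'$}\big),
\]
where $a_l,b_l$ are homogeneous of degree $t$. The part of $f$ of degree $t$ in each of $q,q'$ is therefore
\[
\sum_{l,l'}\partial_l\partial_{l'}\rho(c)\,a_l(q)\,b_{l'}(q').
\]

\subsection{Rank}

The coefficients of this polynomial form an $M\times M$ matrix of rank at most $L$, where
\[
M=\binom{2t-1}{t}.
\]
On the same inputs $g_H=K(q,q')/4$, whose coefficient matrix is a multiple of a unitary matrix. Monomials are orthonormal on the torus, so the Eckart--Young theorem gives
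\[
\|f-g_H\|^2\ge(1-L/M)\,\|g_H\|^2 .
\]

\section{Proof Sketch of Main Results}

\subsection{Challenges for Deep Networks}

A pairwise layer can compute $K$ itself, so the rank bound above is lost at $T=1$. There is also no evident locality to exploit. After one layer every state depends on every element, and a holomorphic channel has unlimited precision. We have to find an algebraic sense in which information travels one step per layer.

\subsection{Sketch of the Lower Bound}

Choose in $H$ a cycle or a path with $2T+2$ vertices. Place an orbit of roots of unity at each of its vertices, and keep the part of the output that has the same degrees as the target. The target becomes the tensor of a product of $M\times M$ matrices. An end of the path has degree $t$, and an interior vertex has degree $2t$.

Consider what an element of type $v$ learns in one step about an interior vertex $w$. This message will later be multiplied by other functions of the element, up to total degree at most $2t$. Either the message or its cofactor has degree at most $t$ in that element. So about $\binom{3t}{t}\le 6.75^t$ constraints cancel all later effects of the message, whereas the matrix at an interior vertex has $M^2\approx16^t$ entries.

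Modulo these constraints, information can start only at an end of the path, and it advances one vertex per pairwise layer. After $T$ layers it has not covered the path, and on a cycle it never starts. The projected output is thus a sum of few products (Lemma~\ref{lem:proj}). Finally, we choose random matrices one at a time so that they satisfy the constraints. They remain close to unitary, so the target stays large while the network drops to low rank (Lemma~\ref{lem:rank}).

\subsection{Sketch of the Upper Bound}

A tree is evaluated from its leaves to its center, with one channel per edge. The kernel $K$ is a Taylor coefficient of a product of $t$ univariate functions, so it has a small circuit. The logarithm of that product is a dot product of short feature vectors, so softmax heads can also produce it.

\subsection{Sketch of the Lifting Theorem}

We replace each vertex of $G$ by many random elements whose inner products record adjacency, and apply a random change of basis. A few elements, viewed together, then reveal almost nothing beyond their mutual adjacencies. Every average in the network concentrates around a value determined by the current elements and their Weisfeiler--Leman type. The Lipschitz bound limits how fast the deviations can grow.

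\section{Discussion}

The gap between DeepSets and Relational Networks is the first step of an infinite hierarchy. Depth inside the maps $\psi$ and $\rho$ does not move an analytic network up this hierarchy, and neither does repeated global pooling. Each pairwise layer does. The two classifications rest on unrelated arguments, and for pairwise networks both single out the trees of bounded radius.

\subsection{Limitations}

Theorem~\ref{thm:main} requires holomorphy on the whole polydisc, which excludes real networks whose complex extensions have poles there. It treats only pairwise layers, and we do not know its analogue at higher orders. In its softmax construction the size is independent of the accuracy, but the weights are not. Theorem~\ref{thm:lip} is exponential only on exponentially large sets, and its exponent shrinks with depth. It gives no useful bound for attention with very large logits. All our hard distributions are structured, and we do not address training.

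\appendix

\section{Preliminaries}

We use the standard estimates
\begin{equation}\label{eq:binom}
M=\frac12\binom{2t}{t}\ge\frac{4^t}{4\sqrt t},\qquad\binom{3t}{t}\le\Big(\frac{27}{4}\Big)^t .
\end{equation}
Here $M$ counts the monomials of degree $t$ in $t$ variables, and $\binom{3t}{t}$ counts those of degree at most $t$ in $2t$ variables. For matrices and for linear or multilinear maps, $\|\cdot\|$ is the Euclidean norm of the array of coefficients.

\begin{lemma}\label{lem:kernel}
On the polydisc $|K|\le1$. The $L_2$ norm of $K$ on the torus is $\kappa=2^{-t}\sqrt M\ge t^{-1/4}/2$.
\end{lemma}
\begin{proof}
The Blaschke factor
\[
\vartheta(z)=\frac{1-\sqrt2\,z}{\sqrt2-z}=2^{-1/2}-\sum_{j\ge1}2^{-(j+1)/2}z^j
\]
has modulus at most $1$ on the closed disc. The coefficient of $z^\alpha$ in $\prod_{i=1}^t\vartheta(z_i)$ is $\varepsilon_\alpha2^{-(|\alpha|+t)/2}$. So $K(x,y)$ is the coefficient of $\lambda^t$ in $\prod_i\vartheta(\lambda x_iy_i)$, and Cauchy's estimate gives $|K|\le1$. The norm follows from \eqref{eq:kernel} and \eqref{eq:binom}.
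\end{proof}

\section{Lower Bound for Analytic Networks}

\subsection{The Input Distribution}

Suppose $H$ is not a tree of radius at most $T$. If $H$ has a cycle, let $P$ be one. Otherwise $H$ is a tree of diameter at least $2T+1$, and we let $P$ be a path in $H$ with $2T+2$ vertices. Let $V$ be the vertex set of $P$, let $Z$ be its set of ends (empty for a cycle), and let $V^\circ=V\setminus Z$. In both cases
\begin{equation}\label{eq:long}
|V|>T|Z|+1 .
\end{equation}

For $v\in V$, let $q_v$ be a vector of variables consisting of one block $q[v,w]\in\C^t$ for each neighbor $w$ of $v$ in $P$. Its length $d_v$ is $t$ for $v\in Z$ and $2t$ for $v\in V^\circ$. For the other vertices of $H$, let $q_v$ be empty and put $d_v=1$.

The kernel depends only on the products $x_iy_i$, so there is a point $\zeta$ on the torus with $|K(\zeta,\zeta)|\ge\kappa$. Define $y_v(q_v)\in\C^D$ by placing $q[v,w]$ in block $[v,w]$ for $vw\in E(P)$, placing $\zeta$ in block $[v,w]$ for $vw\in E(H)\setminus E(P)$, and setting all other coordinates to zero.

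The set $X(q)$ contains $\lfloor N/(pd_v)\rfloor$ copies of $y_v(\omega q_v)$ for each $v\in V(H)$ and each $d_v$-th root of unity $\omega$. We say these elements have \emph{type} $v$. Since $d_v\le N/p$, there are between $N/(2p)$ and $N/p$ of them. The remaining elements are zero and form one more type. Types outside $V$ are called \emph{constant}, since their elements do not depend on $q$. Let $\mu$ be the law of $X(q)$ for $q$ uniform on the torus.

The kernel vanishes when either argument is zero. Hence a summand of $g_H(X(q))$ vanishes unless each $x_{n_v}$ has type $v$. The remaining summands are homogeneous of degree $d_v$ in $q_v$ for $v\in V$, so they do not depend on the roots of unity. Therefore
\begin{equation}\label{eq:target}
g_H(X(q))=\gamma\prod_{vw\in E(P)}\frac{K(q[v,w],q[w,v])}{\kappa},\qquad|\gamma|\ge(2p)^{-p}\kappa^{|E(H)|}.
\end{equation}
The factors use disjoint variables, so $\|g_H\|_{L_2(\mu)}=|\gamma|$. This is the norm bound in Theorem~\ref{thm:main}.

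\subsection{Projection Lemma}

Let $\cA$ be the algebra of polynomials in $q$ modulo all monomials whose degree in some $q_v$ exceeds $d_v$. It is graded by the list of degrees in the $q_v$, $v\in V$. Let $\cA_v$ be the subalgebra generated by $1$ and $q_v$, with $\cA_v=\C$ for a constant type.

For $A\subseteq V$, let $\cR_A$ be the graded piece of degree $d_v$ in $q_v$ for $v\in A$, and degree zero otherwise. We write $\cR_w$ for $\cR_{\{w\}}$ and set $\cR=\bigoplus_A\cR_A$. A product of subspaces means the span of the products of their elements. Thus $\cR_A\cR_B=\cR_{A\cup B}$ if $A,B$ are disjoint, and $\cR_A\cR_B=0$ otherwise. Let $\Top(u)$ be the component of $u\in\cA$ in $\cR_V$.

We identify a function holomorphic near $q=0$ with the image of its Taylor series in $\cA$. Two facts will be used repeatedly.

\emph{Composition.} If $u_1,\dots,u_j$ lie in a subalgebra containing $1$, and $\psi$ is holomorphic near $u(0)$, then $\psi(u)$ lies in that subalgebra. Indeed, it is a polynomial in the nilpotent elements $u_i-u_i(0)$.

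\emph{Rotation.} For $w\in V$, let $\sigma_w$ be the substitution $q_w\mapsto e^{2\pi i/d_w}q_w$, and let $\Pi_w$ be the average of its $d_w$ powers. Both preserve every graded subspace. We have $\Pi_w\cA_w=\C+\cR_w$, and the elements fixed by all rotations form $\cR$. Each $\sigma_w$ permutes the elements of $X(q)$, and a state depends only on its own element and on the multiset of all elements. So if $h_v$ denotes the state of $y_v(q_v)$, then $h_v$ is fixed by $\sigma_w$ for $w\ne v$, and the other states of type $v$ are its images under powers of $\sigma_v$.

\begin{lemma}\label{lem:proj}
Let $f\in\Sym_{L,T}$, and put $R'=2^pL$ and $R=R'+2p(p+1)\binom{3t}{t}L$. Then $\Top f(X(q))$ is a sum of at most $R$ products $ab$, each with
\[
a\in\cR_A,\qquad b\in\cR_{V\setminus A},\qquad\varnothing\ne A\ne V .
\]
All but at most $R'$ of these products have $A\subseteq V^\circ$.
\end{lemma}

\begin{proof}
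\textbf{Step 1: freezing the global channels.}
List the global channels $\phi_l(q)$ in the order in which they are computed, and let $z^0_l=\phi_l(0)$. For $(q,z)$ near $(0,z^0)$, run the network but append $z_l$ to the states in place of $\phi_l$. Let $\Phi_l(q,z)$ be the sum that global channel $l$ computes in this run. It is holomorphic, is invariant under the rotations, and depends only on those $z_j$ with $j<l$. Also $\phi_l(q)=\Phi_l(q,\phi(q))$.

Put $\chi_l=\Phi_l(\cdot,z^0)-z^0_l$, an element of $\cR$ with no constant term. The Taylor coefficients of $\Phi_l$ in $z$ lie in $\cR$. So $\phi_l-z^0_l-\chi_l$ lies in the ideal of $\cR$ generated by the $\phi_j-z^0_j$ with $j<l$. By induction, every $\phi_l-z^0_l$ lies in the ideal generated by the $\chi_j$. Expanding $\rho$ gives
\[
f(X(q))=\rho(z^0)+\sum_l\chi_lb_l,\qquad b_l\in\cR .
\]
Let a superscript $A$ denote the component in $\cR_A$. Then
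\[
\Top f(X(q))=\sum_l\sum_{A\ne\varnothing}\chi_l^A\,b_l^{V\setminus A}.
\]
The terms with $A\ne V$ are at most $R'$ products of the required form. The other terms are scalar multiples of the $\Top\chi_l$. To treat these, we work from now on with the run at $z=z^0$, where the global coordinates of all states are constants.

\textbf{Step 2: an ideal containing the messages from interior vertices.}
Fix a pairwise channel $c$, a type $v$, and $w\in V^\circ\setminus\{v\}$. Take the value of $c$ in the state $h_v$, and let $c_{v,w}$ be the sum of its graded components that lie in $\cA_v\cR_w$. Expand
\[
c_{v,w}=\sum_\beta q_v^\beta\,c_\beta,\qquad c_\beta\in\cR_w .
\]
For a constant type this sum has one term. Put the following forms on a list:
\begin{enumerate}
\item[(a)] each $c_\beta$ with $|\beta|\le t$;
\item[(b)] if $v\in V^\circ$, the component of $q_v^\delta c_{v,w}$ in $\cR_{\{v,w\}}$, for each $\delta$ with $|\delta|<t$.
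\end{enumerate}
Over all $c,v,w$, the list has at most $2p(p+1)\binom{3t}{t}L$ entries. Each entry $a$ lies in some $\cR_A$ with $A\subseteq V^\circ$ and $1\le|A|\le2$. Such an $A$ differs from $V$, because a path has ends and a cycle has at least three vertices. Let $J\subseteq\cR_V$ be the sum of the spaces $a\,\cR_{V\setminus A}$ over the list. It suffices to prove that $\Top\chi_l\in J$ for every $l$.

Define the ideal
\[
\cN=\{u\in\cA:\ \Top(ub)\in J\text{ for all }b\in\cA\}.
\]
It is graded: if $u'$ is a graded component of $u$ and $b$ is a monomial, then $\Top(u'b)$ is either $0$ or $\Top(ub)$. Taking $b=1$ shows that $\Top u\in J$ for all $u\in\cN$.

We claim that $c_{v,w}\in\cN$. Test it against a monomial $b=q_v^\delta b'$, where $b'$ does not involve $q_v$. Then $\Top(c_{v,w}b)=0$ unless $b'\in\cR_{V\setminus\{v,w\}}$. If $v$ is constant, (a) applies. If $v\in V$, only the terms with $|\beta|=d_v-|\delta|$ contribute. When $d_v-|\delta|\le t$, these terms lie in $J$ by (a). Otherwise $d_v=2t$ and $|\delta|<t$, and their sum lies in $J$ by (b). This proves the claim.

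\textbf{Step 3: one vertex per layer.}
Let $\cS_\tau$ be the sum of the spaces $\cR_A$ over all $A$ with
\[
|A|\le\tau\,|A\cap Z| .
\]
This condition holds for $A=\varnothing$ and is preserved by disjoint unions. So $\cS_\tau$ and $\cB_{v,\tau}=\cA_v\cS_\tau+\cN$ are graded subalgebras containing $1$, and they increase with $\tau$. Every nonempty $A$ satisfying the condition meets $Z$. Hence
\begin{equation}\label{eq:grow}
\cR_w\cS_\tau\subseteq\cR_w+\cS_{\tau+1}\quad(w\in V),\qquad\cR_w\subseteq\cS_{\tau+1}\quad(w\in Z).
\end{equation}

We show by induction that, after $\tau$ pairwise layers, every coordinate of every state of type $v$ lies in $\cB_{v,\tau}$. By rotation it is enough to consider $h_v$. The input coordinates lie in $\cA_v$, and the global coordinates are constants.

Consider a channel $c=\sum_{n'}\psi(h_v,h_{n'})$ of pairwise layer $\tau+1$. By composition, the summands with $n'$ of type $v$ or of constant type lie in $\cB_{v,\tau}$. For $w\in V\setminus\{v\}$, the state $h_v$ is fixed by $\sigma_w$. So the summands of type $w$ add up to a multiple of
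\[
\Pi_w\,\psi(h_v,h_w)\ \in\ \Pi_w(\cA_v\cA_w\cS_\tau+\cN)\ \subseteq\ \cA_v(\C+\cR_w)\cS_\tau+\cN .
\]
The inclusion holds because $\sigma_w$ fixes $\cA_v\cS_\tau$ pointwise. By \eqref{eq:grow},
\[
c\in\cB_{v,\tau+1}+\sum_{w\in V^\circ\setminus\{v\}}\cA_v\cR_w .
\]
Since $\cB_{v,\tau+1}$ is graded, it contains every graded component of $c$ whose degree does not occur in the last sum. The remaining components make up the $c_{v,w}$, which lie in $\cN$ by Step 2. Thus $c\in\cB_{v,\tau+1}$.

\textbf{Step 4: the final sum.}
Each $\chi_l+z^0_l$ has the form $\sum_n\psi(h_n)$, evaluated after at most $T$ pairwise layers. Grouping the elements by type as before gives
\[
\chi_l\in\sum_{w\in V}(\C+\cR_w)\cS_T+\cN .
\]
The sum over $w$ involves only pieces $\cR_A$ with $|A|\le T|Z|+1$. By \eqref{eq:long} it has no component in $\cR_V$. Hence $\Top\chi_l\in J$.
\end{proof}

\subsection{Rank Lemma}

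\begin{lemma}\label{lem:rank}
Let $m\ge0$, let $S\in\C^{M\times M}$ be unitary, and define
\[
\mathsf G(B_1,\dots,B_m)=M^{-(m+1)/2}\,SB_1SB_2\cdots SB_mS .
\]
Let $\mathsf F:(\C^{M\times M})^m\to\C^{M\times M}$ be multilinear. Suppose there are at most $R$ scalar forms, each multilinear in some nonempty subset of the $B_i$, such that $\mathsf F(B)$ has rank at most $R'$ wherever they all vanish. Then
\[
\|\mathsf F-\mathsf G\|\ge1-\sqrt{R'/M}-\sqrt{mR}/M .
\]
\end{lemma}

\begin{proof}
Let $R_i$ be the number of forms whose last argument is $B_i$. Draw independent Haar unitary matrices $U_1,\dots,U_m$. Once $B_1,\dots,B_{i-1}$ are fixed, these $R_i$ forms are linear in $B_i$. Define $B_i$ as the orthogonal projection of $U_i$ onto their common kernel. All the forms then vanish at $B$.

The entries of $U_i$ are uncorrelated and have variance $1/M$. So $\E\|U_i-B_i\|^2\le R_i/M$. For the same reason, every linear map $Y$ determined by $U_1,\dots,U_{i-1}$ satisfies
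\begin{equation}\label{eq:contract}
\E\big[\|Y(B_i)\|^2\,\big|\,U_1,\dots,U_{i-1}\big]\le\|Y\|^2/M .
\end{equation}
Applying this for $i=m,\dots,1$ gives
\begin{equation}\label{eq:eval}
\E\|\mathsf F(B)-\mathsf G(B)\|^2\le M^{-m}\|\mathsf F-\mathsf G\|^2 .
\end{equation}

Next we compare $\mathsf G(B)$ with $\mathsf G(U)$ by telescoping:
\[
M^{(m+1)/2}\big(\mathsf G(U)-\mathsf G(B)\big)=\sum_{i=1}^m(SU_1\cdots SU_{i-1}S)\,(U_i-B_i)\,(SB_{i+1}\cdots SB_mS).
\]
In each term the left factor is unitary. For a fixed matrix $C$, the map $B\mapsto CB$ has squared norm $M\|C\|^2$. So by \eqref{eq:contract}, multiplying successively by $B_{i+1},\dots,B_m$ does not increase the mean squared norm. The root mean square norm of the sum is therefore at most $\sum_i\sqrt{R_i/M}\le\sqrt{mR/M}$.

The matrix $M^{(m+1)/2}\mathsf G(U)$ is unitary, so its distance from any matrix of rank at most $R'$ is at least $\sqrt M-\sqrt{R'}$. By the triangle inequality,
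\[
\big(\E\|\mathsf F(B)-\mathsf G(B)\|^2\big)^{1/2}\ge M^{-(m+1)/2}\Big(\sqrt M-\sqrt{R'}-\sqrt{mR/M}\Big).
\]
Combining this with \eqref{eq:eval} proves the lemma.
\end{proof}

\subsection{Proof of the Lower Bound}

List the vertices along $P$ as $v_0,\dots,v_{m+1}$, with $v_{m+1}=v_0$ if $P$ is a cycle. Keep only the Taylor terms of $f(X(q))/\gamma$ that have degree $t$ in every block $q[v,w]$. These terms all lie in $\cR_V$. For $1\le i\le m$, substitute
\[
q[v_i,v_{i-1}]^{\alpha}\,q[v_i,v_{i+1}]^{\beta}\ \longmapsto\ (B_i)_{\alpha\beta}.
\]
Let $\mathsf F(B)_{\alpha\beta}$ be the resulting coefficient of $q[v_0,v_1]^\alpha\,q[v_{m+1},v_m]^\beta$. By \eqref{eq:target}, the same operation turns $g_H(X(q))/\gamma$ into the map $\mathsf G$ of Lemma~\ref{lem:rank}, with $S=\operatorname{diag}(\varepsilon_\alpha)$. The function $f(X(q))$ is holomorphic near the closed polydisc, so Parseval's identity gives
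\[
\|f-g_H\|_{L_2(\mu)}\ge|\gamma|\,\|\mathsf F-\mathsf G\| .
\]

Consider a product $ab$ from Lemma~\ref{lem:proj}. Its factors involve disjoint blocks, so the operation acts on them separately. If $A$ or $V\setminus A$ avoids $\{v_0,v_{m+1}\}$, the corresponding factor becomes a scalar multilinear form in a nonempty subset of the $B_i$. We take these as the forms in Lemma~\ref{lem:rank}. In the remaining case $P$ is a path and $A$ contains exactly one end. The product then contributes a matrix of rank at most one, and there are at most $R'$ such products.

So Lemma~\ref{lem:rank} applies, with $m\le p$. By \eqref{eq:binom},
\[
\frac{R'}{M}=O\big(L\sqrt t\,4^{-t}\big),\qquad\frac{mR}{M^2}=O\big(L\,t\,(27/64)^t\big).
\]
Both quantities are $O(L\,2^{-t})$, which proves \eqref{eq:main}.\qed

\section{Upper Bound for Analytic Networks}

\subsection{Exact Representation}

Let $H$ be a tree of radius at most $T$, rooted at a center. For a vertex $w$ with parent $v$, define the channel
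\begin{equation}\label{eq:dp}
c_w(n)=\frac1N\sum_{n'}K\big(x_n[v,w],x_{n'}[w,v]\big)\,b_{n'},\qquad b_{n'}=\prod_{u\text{ child of }w}c_u(n').
\end{equation}
If $w$ has distance $i$ from the root, we compute $c_w$ in pairwise layer $T+1-i$. One global channel then averages, over $n$, the product of the $c_w(n)$ over the children $w$ of the root. By distributivity the result is $g_H$, and we have used $p$ channels.

To compute $K$, let $\vartheta_t$ be the Taylor polynomial of $\vartheta$ of degree $t$. The polynomial $\prod_i\vartheta_t(\lambda x_iy_i)$ has degree at most $t^2$ in $\lambda$, and its coefficient of $\lambda^t$ is $K(x,y)$. Hence
\[
K(x,y)=\frac1{t^2+1}\sum_{\lambda^{t^2+1}=1}\lambda^{-t}\prod_{i=1}^t\vartheta_t(\lambda x_iy_i).
\]
The square activation multiplies two numbers through $4ab=(a+b)^2-(a-b)^2$. Evaluating the powers and products by balanced trees gives the stated size, depth and weights.

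\subsection{Approximation by Softmax Attention}

Here a Transformer alternates multi-head dot-product softmax attention with elementwise networks that use the square activation. It has residual connections and ends with mean pooling. We approximate \eqref{eq:dp} by one attention layer. Write $x=x_n[v,w]$ and $y_{n'}=x_{n'}[w,v]$, and use the logits
\[
s_\lambda(x,y)=\sum_{j=1}^t\frac{1-2^j}{j}\,\lambda^j\sum_{i=1}^tx_i^jy_i^j .
\]
This is the dot product of a query, depending on $\lambda$ and $x$, with the key $(y_i^j)_{i,j}\in\C^{t^2}$. Since
\[
\exp\sum_{j\ge1}\frac{1-2^j}{j}z^j=\frac{1-2z}{1-z}=1-z-z^2-\cdots,
\]
the coefficient of $\lambda^t$ in $e^{s_\lambda(x,y)}$ is $2^tK(x,y)$. Set
\[
Y_0(\lambda)=\frac1N\sum_{n'}e^{s_\lambda(x,y_{n'})},\qquad Y_1(\lambda)=\frac1N\sum_{n'}e^{s_\lambda(x,y_{n'})}\,b_{n'} .
\]
Then $2^tc_w(n)$ is the coefficient of $\lambda^t$ in $Y_1$. For $|\lambda|\le1/(8t)$ we have $|s_\lambda|\le1/3$, so $|Y_0-1|<1/2$ on the whole polydisc.

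Take a head with these logits whose values consist of $b_{n'}$ and the key. Its first output is $Y_1/Y_0$. Pairing its other outputs with the $\lambda$-derivative of the query gives $Y_0'/Y_0$. Use $t+1$ heads, at the points $\lambda=\delta\omega$ with $\omega^{t+1}=1$. Interpolation recovers the Taylor coefficients of both quotients up to order $t$. By Cauchy's estimates, the error tends to zero with $\delta$, uniformly over inputs in the polydisc and bounded $b_{n'}$.

Since $Y_0(0)=1$, the identities $Y_0'=Y_0\cdot(Y_0'/Y_0)$ and $Y_1=Y_0\cdot(Y_1/Y_0)$ then give the coefficients of $Y_0$ and $Y_1$ up to order $t$, using $O(t^2)$ additions and multiplications. So a layer of size $\poly(t)$ approximates \eqref{eq:dp} arbitrarily well. Induction over the $T$ layers completes the proof of Theorem~\ref{thm:main}.\qed

\section{Lifting Graphs to Sets}

In this section $C_k$ denotes constants that depend only on $k$.

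\subsection{The Input Distribution}

Let $A\in\F^{m\times m}$ be the adjacency matrix of $G$. Fix $a_1,\dots,a_N\in[m]$ taking each value $N/m$ times, and let $r=\lfloor(d-m)/2\rfloor$. Draw $\Gamma\in GL_d(\F)$, $\xi_n\in\F^r$ and $\xi_n'\in\F^{d-m-r}$ independently and uniformly. Let $\mu_G$ be the law of the elements $x_n=(u_n,v_n)$, where
\[
u_n=\Gamma\,(e_{a_n},\xi_n,0),\qquad v_n=\Gamma^{-\top}(Ae_{a_n},0,\xi_n').
\]
If $D$ is odd, the last bit is zero. We have $\langle u_n,v_{n'}\rangle=A_{a_na_{n'}}$, and hence $W(x_n,x_{n'})=A_{a_na_{n'}}$. This proves the first part of Theorem~\ref{thm:lift}.

\begin{lemma}\label{lem:local}
Assume $r\ge k+3$. Fix distinct indices $n_1,\dots,n_j$ with $j\le k+2$. Let $\Omega$ be the set of all $j$-tuples of pairs $(u_i,v_i)$ satisfying $\langle u_i,v_l\rangle=A_{a_{n_i}a_{n_l}}$ for all $i,l$. Then $\Omega$ has density at least $2^{-j^2-1}$ in $\F^{2dj}$. The law of $(x_{n_1},\dots,x_{n_j})$ is within total variation distance $C_k2^{-r}$ of the uniform law on $\Omega$.
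\end{lemma}

\begin{proof}
Uniform vectors $u_1,\dots,u_j$ are linearly independent with probability at least $1-2^{j-d}\ge1/2$. Given this, uniform $v_1,\dots,v_j$ satisfy the equations with probability $2^{-j^2}$. This proves the density bound.

Call a tuple \emph{regular} if the $u_i$ are linearly independent and so are the $v_i$. Irregular tuples have density at most $2^{j+1-d}$, so they form a fraction at most $C_k2^{-d}$ of $\Omega$. Under $\mu_G$ they have probability at most $2^{j+1-r}$, because of the coordinates $\xi,\xi'$. Both laws are invariant under $GL_d(\F)$. It remains to show that this group is transitive on the regular tuples in $\Omega$.

A regular tuple consists of an injective map $U:\F^j\to\F^d$ with columns $u_i$ and a surjective map $Y:\F^d\to\F^j$ with rows $v_i^\top$. Let $(U',Y')$ be another one, so that $YU=Y'U'$. Define $\Gamma$ on $\operatorname{im}U$ by $\Gamma U=U'$. It maps $\operatorname{im}U\cap\ker Y$ bijectively onto $\operatorname{im}U'\cap\ker Y'$. Extend it so that it maps $\ker Y$ bijectively onto $\ker Y'$. Finally, choose a basis of a complement of $\operatorname{im}YU$ in $\F^j$, and send a $Y$-preimage of each basis vector to a $Y'$-preimage. The resulting map is invertible and satisfies $\Gamma U=U'$ and $Y'\Gamma=Y$.
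\end{proof}

\subsection{Averaging Lemma}

For a tuple of elements $\bx=(x_i)$ and a tuple of bits $\beta=(\beta_i)$, let $\nu(\bx,\beta)$ be the uniform law on the elements $x'=(u',v')$ satisfying
\begin{equation}\label{eq:ext}
\langle u',v'\rangle=0,\qquad\langle u_i,v'\rangle=\langle u',v_i\rangle=\beta_i\quad\text{for all }i .
\end{equation}
If there are none, let it be the point mass at zero. This law does not depend on $G$. For a tuple of vertices $\ba$, write $A_{\ba b}=(A_{a_ib})_i$. Put $\eta=N^{-1/2}+2^{-r/2}$.

\begin{lemma}\label{lem:avg}
Let $\bn$ be a tuple of at most $k$ indices, with elements $\bx=x_\bn$ and vertices $\ba=a_\bn$. Let $F_1,\dots,F_m$ be fixed vector-valued functions bounded in norm by $\Lambda$. Then
\[
\bigg\|\frac1N\sum_{n'}F_{a_{n'}}(\bx,x_{n'})-\frac1m\sum_{b}\E_{x'\sim\nu(\bx,A_{\ba b})}F_b(\bx,x')\bigg\|_{L_2(\mu_G)}\le C_k\Lambda\eta .
\]
\end{lemma}

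\begin{proof}
The left side is at most $2\Lambda$, so we may assume $r\ge k+3$. A repeated index only repeats an equation in \eqref{eq:ext}, so we may assume that the indices in $\bn$ are distinct.

Let $\Delta_b(\bx,\cdot)$ be $F_b(\bx,\cdot)$ minus its mean under $\nu(\bx,A_{\ba b})$. Its norm is at most $2\Lambda$. The square of the left side is the average over $n',n''$ of
\begin{equation}\label{eq:cov}
\E\big[\Delta_{a_{n'}}(\bx,x_{n'})\cdot\Delta_{a_{n''}}(\bx,x_{n''})\big].
\end{equation}
The pairs in which $n'=n''$, or in which one index occurs in $\bn$, contribute at most $4\Lambda^2(2k+1)/N$.

For any other pair, apply Lemma~\ref{lem:local} to $(\bx,x',x'')=(\bx,x_{n'},x_{n''})$. Up to an error $C_k\Lambda^22^{-r}$ and a factor at most $C_k$, we may evaluate \eqref{eq:cov} on independent uniform elements, weighted by the indicator of $\Omega$. Fix $\bx$ satisfying its own equations. The indicator is then the product of the conditions \eqref{eq:ext} on $x'$, the conditions \eqref{eq:ext} on $x''$, and
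\[
\tfrac14\big(1\pm(-1)^{\langle u',v''\rangle}\big)\big(1\pm(-1)^{\langle u'',v'\rangle}\big).
\]
Absorb the first two factors into the two functions $\Delta$. These now have mean zero under the uniform law, so the constant term of the last display contributes nothing.

The $2^d\times2^d$ matrix $\big((-1)^{\langle u,v\rangle}\big)$ has operator norm $2^{d/2}$. Applying this to each coordinate and using Cauchy--Schwarz gives Lindsey's inequality: for vector-valued functions $\Psi,\Psi'$ bounded by $2\Lambda$,
\[
\big|\E_{u,v}\big[(-1)^{\langle u,v\rangle}\,\Psi(u)\cdot\Psi'(v)\big]\big|\le4\Lambda^22^{-d/2}.
\]
This bounds each of the other three terms, after fixing either $(u'',v')$ or $(u',v'')$. Since $d\ge2r$, the expectation \eqref{eq:cov} has absolute value at most $C_k\Lambda^22^{-r}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lift}}

For $I\subseteq[k]$ and $\ba\in[m]^I$, let $\tp^0(\ba)=(A_{a_ia_l})_{i,l\in I}$. Let $\tp^s(\ba)$ consist of $\tp^{s-1}(\ba)$ and, for each $i\in[k]$, the multiset of the values $\tp^{s-1}(\ba[i\leftarrow b])$ over $b\in[m]$. By induction, each value of $\tp^s$ is defined by a counting formula with $k$ variables and quantifier rank $s$. So $G\equiv_{k,Q}G'$ implies that the empty tuple has the same $\tp^Q$ in both graphs.

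Define ideal states by $\bar h^0_I(\bx,\ba)=\bx$, and let $\bar h^s_I(\bx,\ba)$ be $\bar h^{s-1}_I(\bx,\ba)$ followed by the vectors
\[
\frac1m\sum_{b}\ \E_{x'\sim\nu(\bx_{I\setminus\{i\}},\,A_{\ba_{I\setminus\{i\}}b})}\ \psi_{s,I,i}\Big(\bar h^{s-1}_{I\cup\{i\}}\big(\bx[i\leftarrow x'],\ba[i\leftarrow b]\big)\Big),\qquad i\in[k].
\]
The bits $A_{a_lb}$ with $l\in I\setminus\{i\}$ are recorded in $\tp^{s-1}(\ba[i\leftarrow b])$. Hence, by induction, $\bar h^s_I(\bx,\ba)$ depends on $G$ and $\ba$ only through $\tp^s(\ba)$. In particular, $\bar f(G)=\rho(\bar h^Q_\varnothing)$ depends only on the $\equiv_{k,Q}$ class of $G$.

Let $\epsilon_s$ be the largest $L_2(\mu_G)$ distance between $h^s_I(\bn)$ and $\bar h^s_I(x_\bn,a_\bn)$, over all $I$ and $\bn$. Replacing the states in \eqref{eq:layer} by ideal states changes that average by at most $\Lambda\epsilon_{s-1}$ in $L_2$. Lemma~\ref{lem:avg} compares the result with the ideal vector above. Therefore
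\[
\epsilon_0=0,\qquad\epsilon_s\le(1+k\Lambda)\,\epsilon_{s-1}+kC_k\Lambda\eta .
\]
After enlarging $C_k$, we obtain $\|f-\bar f(G)\|_{L_2(\mu_G)}\le\Lambda\epsilon_Q\le(C_k\Lambda)^{Q+1}\eta$. Since $2^{-r/2}\le2\cdot2^{m/4-D/8}$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:lip}}

\textbf{Lower bound.} We use two known results.
\begin{itemize}
\item Dawar, Jakl and Reggio~\cite{djr}: $G\equiv_{k,Q}G'$ if and only if $\hom(F,G)=\hom(F,G')$ for every $F\in\cT^k_Q$.
\item Adler, Fluck, Seppelt and Spitzer~\cite{afss}: the class $\cT^k_Q$ is homomorphism distinguishing closed. That is, for every $H\notin\cT^k_Q$ there are graphs $G,G'$ with equal homomorphism counts from every member of $\cT^k_Q$, but with $\hom(H,G)\ne\hom(H,G')$.
\end{itemize}
Take such $G,G'$. They are $\equiv_{k,Q}$-equivalent, and in particular have the same number $m$ of vertices. Let $\mu=(\mu_G+\mu_{G'})/2$. Under $\mu$, the function $\tilde g_H$ takes two equally likely values that differ by at least $m^{-p}$. So its $L_2(\mu)$ distance from every constant is at least $c=m^{-p}/2$. By Theorem~\ref{thm:lift}, every $f\in\Lip_{k,Q}(\Lambda)$ is within $(C\Lambda)^{Q+1}(N^{-1/2}+2^{-D/8})$ of the constant $\bar f(G)=\bar f(G')$. The triangle inequality gives the bound.

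\textbf{Upper bound.} Take a $k$-pebble forest cover of $H$ of depth $Q$. Working upward from the leaves, define for each vertex $b$
\[
\Phi_b=\frac1N\sum_{n_{\pi(b)}=1}^N\ \prod_{\substack{a\text{ ancestor of }b\\ ab\in E(H)}}W\big(x_{n_{\pi(a)}},x_{n_{\pi(b)}}\big)\prod_{b'\text{ child of }b}\Phi_{b'} .
\]
The pebbling condition ensures that the index $n_{\pi(a)}$ in this formula is the one summed at $a$. So $\tilde g_H$ is the product of the $\Phi_b$ over the roots. By induction, $\Phi_b$ can be stored in $h^s_I$ whenever $I$ contains its free indices and every branch starting at $b$ has at most $s$ vertices. This gives a network of order $k$ and depth $Q$, whose maps do not depend on $N$.

Each coordinate of each map is a product of boundedly many numbers in $[0,1]$, which are values of $W$ or earlier channels. On Boolean inputs, $W$ is a constant-depth ReLU network with size and weights $O(D)$. Indeed, a product of two bits is $\mathrm{ReLU}(a+b-1)$, and parity is a piecewise linear function of a sum. Clipping all factors to $[0,1]$ makes the maps bounded and $\poly(D)$-Lipschitz. Finally, piecewise linear interpolation of $z^2$ approximates the products to any accuracy $\epsilon'$ with $\poly(1/\epsilon')$ ReLU units. The errors grow by a factor that depends only on $H$, so taking $\epsilon'$ proportional to $\epsilon$ completes the proof.\qed

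\end{document}
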